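# A folk theorem for fictitious-play type strategies

Claude

*Autonomous unpublished manuscript*

Let $\Gamma$ be a finite two-player game, with simplices of mixed actions $\Delta^1,\Delta^2$ and bilinear payoff function $u=(u^1,u^2)$ on $\Delta=\Delta^1\times\Delta^2$. A vector $v$ is *feasible* if $v=u(x)$ for some $x\in\Delta$. The *reservation utility* of player $i$ is $\underline v^i=\min_{x^{-i}}\max_{x^i}u^i(x)$.

A *rule* for player $i$ is a continuous map $\Psi^i:\Delta^{-i}\to\Delta^i$. It selects a mixed action from the empirical frequency of the opponent's past actions. It uses neither the date, nor the order of these actions, nor the player's own past. Playing a sequence $\theta=(\theta_1,\theta_2,\ldots)$ in $\Delta^i$ against $\Psi^{-i}$ earns

$$Q^i(\theta)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n u^i(\theta_{k+1},\Psi^{-i}(\bar\theta_k)),\qquad \bar\theta_k=\frac{\theta_1+\cdots+\theta_k}{k}.$$

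We say that player $i$ *follows* $\Psi^i$ along a sequence $(x_n)_{n\ge0}$ in $\Delta$ if

$$x_n^i=\frac1n\sum_{k=0}^{n-1}\Psi^i(x_k^{-i})+O(n^{-1/3}).\tag{1}$$

We ask:

*Which payoffs can a pair of rules enforce?*

**Theorem 1.** *Let $v=u(x_\circ)$ be feasible, with $v^i>\underline v^i$ for $i=1,2$. There exist $x_*\in\Delta$ with $u(x_*)=v$, and rules $\Psi^1,\Psi^2$, such that:*

(a) *Every sequence along which both players follow their rules converges to $x_*$.*

(b) *$Q^i(\theta)\le v^i$ for $i=1,2$ and every sequence $\theta$.*

*Each rule depends on the opponent's frequency through two numbers only, both of which are payoffs of that frequency paired with a fixed mixed action. The rules are Lipschitz, except possibly when some sum $\varrho u^1+u^2$ with $\varrho>0$ is unchanged by every unilateral deviation from $x_\circ$.*

Thus two running averages per player suffice both to deter every deviation and to restore the agreement after any history.

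For $2\times2$ games the question was answered by Benaïm and Ben Arous (2003). Their bound on $Q^i$ needs the payoffs of the different actions to derive from a potential. This *gradient structure* is automatic with two actions, and they showed that without it a cycling strategy can beat all stationary ones. Their convergence argument, from Benaïm and Hirsch (1999), is also specific to $2\times2$ games. Later work has studied how to exploit opponents who respond to frequencies (Deng, Schneider and Sivan, 2019; Ahmadi, Blum, Chakarov and Dutz, 2026). Theorem 1 shows that, in spite of such manipulations, the folk theorem survives in every finite two-player game.

Section 1 draws the consequences for repeated games, and Section 2 contains the proof. Section 3 extends the result to any number of players under a geometric condition, and shows that it can fail for three players without that condition.

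## 1. Equilibria of the repeated game

Let $\Gamma$ be played at stages $n=1,2,\ldots$, with actions observed after each stage. Identify the action $a_n^i$ of player $i$ with a vertex of $\Delta^i$. Let $x_n=(a_1+\cdots+a_n)/n$, with $x_0$ arbitrary. The *continuous fictitious-play type strategy* (FTS) induced by a rule $\Psi^i$ draws $a^i_{n+1}$ from $\Psi^i(x_n^{-i})$. As in Benaïm and Ben Arous (2003), player $i$ evaluates a play by

$$\underline P^i=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n u^i(a_k).$$

A strategy profile is a *Nash equilibrium with payoff $v$* if it gives $\underline P=v$ almost surely, and every unilateral deviation of a player $i$, to any behavior strategy, gives $\underline P^i\le v^i$ almost surely. It is *subgame perfect with payoff $v$* if this remains true after every finite history.

**Theorem 2.** *In a finite two-player game, every feasible $v$ with $v^i>\underline v^i$, $i=1,2$, is the payoff of a subgame perfect equilibrium in continuous FTS. After every history, the frequencies and the average payoffs converge almost surely.*

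*Proof:* Use the rules of Theorem 1. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the average of $n$ bounded martingale differences is almost surely $O(n^{-1/3})$. A finite history contributes $O(1/n)$. Hence (1) holds almost surely for a player who uses her FTS. For the same reason, if the opponent of $i$ uses his FTS, then almost surely

$$\frac1n\sum_{k=1}^n u^i(a_{k+1})=\frac1n\sum_{k=1}^n u^i(a^i_{k+1},\Psi^{-i}(x_k^i))+o(1).\tag{2}$$

So (b) gives $\underline P^i\le v^i$ whatever $i$ does. If both players conform, (a) gives $x_n\to x_*$. Then $\Psi^{-i}(x_*^i)=x_*^{-i}$ by (1), and (2) converges to $u^i(x_*)=v^i$. **QED**

The last step shows that, for any continuous FTS, convergence of the frequencies to a point $x$ forces the payoff $u(x)$. Moreover, player $i$ can always secure $\underline v^i$. Apart from the boundary cases $v^i=\underline v^i$, Theorem 2 therefore yields all the payoffs of equilibria in continuous FTS whose frequencies settle at a point.

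The classical folk theorem (Aumann and Shapley, 1994) uses strategies that keep track of dates and punishment phases. Equilibria based on running averages go back to Smale (1980) and were developed by Behrstock, Benaïm and Hirsch (2015). These concern prisoner's dilemmas and use average payoffs, which involve the player's own actions. Equilibria in strategies that react to the opponent's last action are studied for additive games by Lesigang, Hilbe and Glynatsi (2026).

Rules with a gradient structure are not enough for Theorem 2. Consider a prisoner's dilemma with one extra, dominated, row:

| | $C$ | $D$ |
|---|---|---|
| $C$ | $0,\ 0$ | $-2,\ 1$ |
| $D$ | $1,\ -2$ | $-1,\ -1$ |
| $E$ | $-1,\ -2$ | $-2,\ -1$ |

Let $q(x)$ be the weight of $D$ in $\Psi^2(x)$. The payoff $(0,0)$ requires $x_n\to(C,C)$, hence $q(C)=0$. The advantages of rows $D$ and $E$ over row $C$ are $1$ and $q-1$. A gradient structure means that $(1,q-1)$ is a gradient in the variables $(x_D,x_E)$, so that $q$ depends on $x_E$ alone. Then $q(D)=0$, and player 1 earns $1$ by always playing $D$.

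Theorem 1 also applies to two familiar variants of the repeated game.

**Corollary 1.** (i) *With a public random signal, Theorem 2 extends to every $v$ in the convex hull of the feasible set with $v^i>\underline v^i$. The players use the opponent's frequencies conditional on each value of the signal.*

(ii) *Let two finite populations of equal size be matched uniformly at random at each stage to play $\Gamma$. Suppose each agent sees only the frequency of her current partner's past actions. Then the rules of Theorem 1 form an equilibrium with payoff $v$ after every history, whatever the size of the populations.*

*Proof:* (i) Choose a signal with finitely many values, all of positive probability, such that $v$ is feasible in the game whose actions are maps from signals to actions. This game has the same reservation utilities. Apply Theorem 1 to it. The resulting rules depend on a distribution of maps only through payoffs, hence only through its marginals.

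Let each player draw a whole map at each stage. Her conditional frequencies are almost surely within $O(n^{-1/3})$ of the marginals of her frequency of maps. By coupling one coordinate at a time, they are the exact marginals of a distribution within $O(n^{-1/3})$ of that frequency. Part (a) applies to these distributions. Part (b) is unaffected by the error, since rules are uniformly continuous.

(ii) A deviating agent faces $\Psi^{-i}$ evaluated at her own frequency, whoever she meets, so (b) applies. Suppose that all conform. Before the matching is drawn, all agents of a population have the same expected next action. Their frequencies therefore differ by $O(n^{-1/3})$ almost surely. Fix one agent in each population, and let $x_n$ be the pair of frequencies of their partners at stage $n+1$. Then (1) holds for $i=1,2$. By (a), all frequencies converge to the components of $x_*$, and we conclude as before. **QED**

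With discounting, records of a partner's own actions sustain cooperation in the prisoner's dilemma (Takahashi, 2010), and Deb, Sugaya and Wolitzky (2020) prove a general folk theorem without records. Part (ii) has a weaker payoff criterion than these results. Its interest is that, in any game, the agents need no memory and no calendar.

## 2. Proof of Theorem 1

We describe a class of rules for which (a) holds with any number $N\ge2$ of players, and then find rules in this class that satisfy (b). For $N$ players, $\Delta^{-j}$ is the product of the simplices of the opponents of $j$. Rules and condition (1) are defined as before.

A *ladder* with foot $x_*\in\Delta$ consists of constants $K,p\ge1$ and, for each player $j$, a continuous curve $X^j:[0,1]\to\Delta^j$ with $X^j(0)=x^j_*$, an affine function $\ell^j$ on $\Delta^j$, and a continuous function $\sigma^j:\Delta^{-j}\to[0,1]$. Two conditions are imposed.

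**(L1)** The map $\varphi^j=\ell^j\circ X^j$ is an increasing bi-Lipschitz bijection of $[0,1]$, and
$$|X^j(t)-X^j(s)|\le Ks^{-p}|t-s|\qquad(0<s\le1,\ 0\le t\le1).$$

Define the *level* of $x^j\in\Delta^j$ by $s^j(x^j)=(\varphi^j)^{-1}(\min\{1,\ell^j(x^j)^+\})$.

**(L2)** One has $\sigma^j(x^{-j})\ge\max_{l\ne j}s^l(x^l)$. Equality holds if there is $s\in(0,1]$ with $|x^l-X^l(s)|\le s^p/K$ for all $l\neq j$.

For small $\varepsilon>0$ set

$$g(s)=\varepsilon s^{2p},\qquad\delta(s)=g(s)^3,\qquad\psi(s)=s-\delta(s),\qquad\Psi^j=X^j\circ\psi\circ\sigma^j.\tag{3}$$

We always assume $1/2\le\psi'\le1$ on $[0,1]$. Higher levels will be harsher punishments. While her opponents stand together on the ladder, a player returns slightly less punishment than she has received, as in generous tit for tat (Molander, 1985). Otherwise she may return much more.

**Theorem 3.** (a) *Given a ladder, let $\varepsilon$ be small enough. Then every sequence along which all players follow the rules (3) converges to the foot of the ladder.*

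(b) *Under the hypotheses of Theorem 1 there is a ladder, whose foot has payoff $v$, such that for small $\varepsilon$ the rules (3) satisfy assertion (b) and the last two assertions of Theorem 1.*

### Proof of part (a)

Levels can rise quickly but can only fall slowly. Being bounded, they must line up at some late time (Lemma 1). We then show that they stay aligned and descend together.

Here $c,C$ denote positive constants that depend only on the ladder and may change from line to line. The required smallness of $\varepsilon$ also depends only on the ladder.

Let $J$ be a set of at least two players who follow their rules along $(x_n)$. For $j\in J$ put

$$\tau_n^j=\psi(\sigma^j(x_n^{-j})),\qquad z_n^j=\frac1n\sum_{k<n}X^j(\tau^j_k),\qquad r_n^j=s^j(z_n^j).$$

Let $m_n$ and $M_n$ be the minimum and the maximum of $r^j_n$ over $J$. Since $\ell^j$ is affine, $\varphi^j(r_n^j)=\frac1n\sum_{k<n}\varphi^j(\tau_k^j)$. Consequently

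$$r_{n+1}^j=(1-\gamma^j_n)r_n^j+\gamma_n^j\tau_n^j,\qquad c/n\le\gamma_n^j\le\min\{1,C/n\}.\tag{4}$$

By (1), some multiple $\omega_n$ of $n^{-1/3}$ bounds $|x_n^j-z_n^j|$ and $|s^j(x_n^j)-r_n^j|$ for all $j\in J$. By (L2),

$$\tau_n^j\ge\psi(r_n^l)-\omega_n\qquad(j,l\in J,\ j\ne l).\tag{5}$$

**Lemma 1.** *Either $M_n\to0$, or there is $S\in(0,1]$ such that, for infinitely many $n$,*

$$\frac1n\sum_{k<n}|\tau_k^j-S|\le g(S)^2\qquad\text{for all }j\in J.\tag{6}$$

*Proof:* Suppose first that $m_n\ge q\ge0$ and that $\tau_k^j\ge q$ for $j\in J$ and $n\le k<2n$. We claim that

$$M_n-q\le C\,(m_{2n}-q+\delta(q)+\omega_n).\tag{7}$$

Choose $l$ with $r_n^l=M_n$. For $n\le k\le2n$, averaging gives $\varphi^l(r_k^l)-\varphi^l(q)\ge\frac12(\varphi^l(M_n)-\varphi^l(q))$, so $r_k^l-q\ge c(M_n-q)$. For $j\ne l$ and $n\le k<2n$, (5) then gives

$$\tau^j_k-q\ge b:=\big(c(M_n-q)-\delta(q)-\omega_n\big)^+ .$$

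Averaging again gives $r^j_{2n}-q\ge cb$. These bounds on $r^l_{2n}$ and $r^j_{2n}$ prove (7).

Taking $q=0$ shows that $m_n\to0$ implies $M_n\to0$. Assume therefore that $S=\limsup m_n>0$. Write $\delta=\delta(S)$ and $R=\lceil1/\delta\rceil$. There are arbitrarily large $n_0$ such that $m_{n_0}\ge S-\delta$, and such that $m_n\le S+\delta$ and $\omega_n\le\delta$ for all $n\ge n_0$.

For these $n$ we have $\delta(m_n)\le C\delta$. So (5) gives $\tau_n^j\ge m_n-C\delta$, and (4) gives $m_{n+1}\ge m_n-C\delta/n$. Hence, for $n_0\le n\le2Rn_0$, both $m_n$ and $\tau^j_n$ are at least

$$q=S-C\delta\log(1/\delta),$$

which is positive for small $\varepsilon$. At $n=Rn_0$, (7) yields $M_n-q\le C\delta\log(1/\delta)$.

The numbers $\varphi^j(\tau_k^j)-\varphi^j(q)$, $k<n$, thus have mean at most $C\delta\log(1/\delta)$. They are at least $-1$, and all but a fraction $1/R\le\delta$ of them are nonnegative. So their mean absolute value is at most $C\delta\log(1/\delta)$, and the same is true of the left side of (6). Since $\delta\le\varepsilon^3$, this is at most $\delta^{2/3}=g(S)^2$ for small $\varepsilon$. **QED**

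Now let $J$ contain all the players. If $M_n\to0$, the averages of the nonnegative numbers $\tau_k^j$ tend to $0$. By continuity of $X^j$ we get $z_n\to x_*$, hence $x_n\to x_*$.

In the other case consider the conditions

$$M_n-m_n\le g(M_n),\qquad\max_j|z_n^j-X^j(M_n)|\le\sqrt\varepsilon\,M_n^p,\qquad\delta(M_n)\ge n^{-1/4}.\tag{8}$$

They hold at every large $n$ satisfying (6). Indeed, (6) and (L1) give $|r_n^j-S|\le Cg(S)^2$, hence $M_n\ge S/2$, and they give $|z_n^j-X^j(M_n)|\le CS^{-p}g(S)^2$.

We show that, for large $n$, (8) passes from $n$ to $n+1$. Write $M=M_n=r_n^l$, $g=g(M)$ and $\delta=\delta(M)$. The third condition gives $\omega_n\le\delta/2$. The second then gives $|x_n^j-X^j(M)|\le M^p/K$ for all $j$, so equality holds in (L2). Therefore

$$m_n-2\delta\le\tau_n^j\le M-\delta/2\quad\text{for all }j,\qquad\tau_n^j\ge M-2\delta\quad\text{for }j\ne l.$$

By (4), $M-r_{n+1}^j$ is at least $c\delta/n$ for all $j$. It is at most $Cg/n$ for $j=l$, and at most $(1-c/n)g$ for $j\ne l$. Thus, for large $n$,

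$$c\delta/n\le M-M_{n+1}\le Cg/n,\qquad M_{n+1}-m_{n+1}\le(1-c/n)g.\tag{9}$$

Since $|\tau_n^j-M|\le2g$, (L1) also gives

$$|z^j_{n+1}-X^j(M_{n+1})|\le\frac n{n+1}\sqrt\varepsilon\,M^p+\frac{CM^{-p}g}{n}\le(1-c/n)\sqrt\varepsilon\,M^p.$$

Finally $(n+1)^{-1/4}\le(1-c/n)n^{-1/4}$. On the other hand, (9) and $g\le\varepsilon M$ show that $g(M_n)$, $M_n^p$ and $\delta(M_n)$ are each multiplied by at least $1-C\varepsilon/n$ in this step. For small $\varepsilon$ all three conditions are preserved.

So (8) and (9) hold for all large $n$. As $\sum1/n=\infty$, (9) forces $M_n\to0$, and we are back in the first case. **QED**

### Proof of part (b)

Subtracting constants from the payoffs, assume $v=0$. In this part, profiles are written $(x,y)\in\Delta^1\times\Delta^2$, and the given profile is $(x_\circ,y_\circ)$. A *threat* is a profile $(\hat x,\hat y)$ with $u^1(\cdot,\hat y)<0$ on $\Delta^1$ and $u^2(\hat x,\cdot)<0$ on $\Delta^2$. Since $\underline v^i<0$, threats form a nonempty relatively open set.

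We first join a profile of payoff $0$ to a threat by a path along which both payoffs are negative (Lemma 2). This path cannot serve as a ladder directly, because a player with three actions may profit by climbing it and coming back beside it. We therefore fold it into a fine zigzag (Lemma 3). The deviator's payoffs are then dominated by payoffs with a gradient structure.

**Lemma 2.** *There exist a profile $(x_*,y_*)$ with payoff $0$, a completely mixed threat $(\hat x,\hat y)$, and numbers $\kappa,c_0>0$, $\nu\in\{0,1\}$, with the following properties. Put*

$$x(s)=x_*+s(\hat x-x_*),\qquad y(t)=y_*+t(\hat y-y_*),\qquad\varphi(s)=\frac{\kappa s}{1-s+\kappa s}.$$

(i) *$u^i(x(s),y(\varphi(s)))\le-c_0s^{1+\nu}$ for $0\le s\le1$ and $i=1,2$.*

(ii) *The function $x\mapsto u^1(x,\hat y-y_*)$ either is constant on $\Delta^1$ or takes different values at $x_*$ and $\hat x$. The analogous statement holds for $y\mapsto u^2(\hat x-x_*,y)$.*

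*Outside the exceptional case of Theorem 1, $\nu=0$.*

*Proof:* For a threat $(\hat x,\hat y)$ set

$$a_1=u^1(\hat x,y_\circ),\quad a_2=-u^1(x_\circ,\hat y),\quad a_3=-u^1(\hat x,\hat y),$$
$$b_1=u^2(x_\circ,\hat y),\quad b_2=-u^2(\hat x,y_\circ),\quad b_3=-u^2(\hat x,\hat y).$$

The numbers $a_2,a_3,b_2,b_3$ are positive. Regard $a_1b_1-a_2b_2$ and $u^i(\hat x-x_\circ,\hat y-y_\circ)$, $i=1,2$, as polynomials in $(\hat x,\hat y)$. Choose a completely mixed threat at which each of them is nonzero, unless it vanishes on all of $\Delta$.

Try $(x_*,y_*)=(x_\circ,y_\circ)$, for which (ii) holds. With $S=(1-s)/s$ and $T=(1-t)/t$,

$$u^1(x(s),y(t))=st\,(a_1T-a_2S-a_3),\qquad u^2(x(s),y(t))=st\,(b_1S-b_2T-b_3).\tag{10}$$

The relation $t=\varphi(s)$ reads $S=\kappa T$. There are three cases.

If $a_1^+b_1^+<a_2b_2$, choose $\kappa>0$ with $a_1<\kappa a_2$ and $\kappa b_1<b_2$. Both payoffs are then at most $-c_0st(T+1)=-c_0s$ for some $c_0>0$. So (i) holds with $\nu=0$.

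If $a_1^+b_1^+=a_2b_2$, take $\kappa=a_1/a_2$. The payoffs are $-a_3st$ and $-b_3st$, so (i) holds with $\nu=1$. By the choice of the threat, $u^1(x,y_\circ)u^2(x_\circ,y)=u^1(x_\circ,y)u^2(x,y_\circ)$ on $\Delta$. Put $\varrho=b_1/a_2=b_2/a_1$. Setting $y=\hat y$, and then $x=\hat x$, shows that $\varrho u^1+u^2$ vanishes at all $(x,y_\circ)$ and all $(x_\circ,y)$. This is the exceptional case.

If $a_1^+b_1^+>a_2b_2$, both payoffs in (10) vanish at

$$S_0=\frac{a_1b_3+a_3b_2}{a_1b_1-a_2b_2}>0,\qquad T_0=\frac{a_3b_1+a_2b_3}{a_1b_1-a_2b_2}>0.$$

Move $(x_*,y_*)$ to the corresponding point $(x(s_0),y(t_0))$. This only rescales $\hat x-x_*$ and $\hat y-y_*$, so (ii) persists. By (10), the coefficients at the new point are

$$a_1'=t_0a_2S_0,\quad a_2'=s_0a_1T_0,\quad b_1'=s_0b_2T_0,\quad b_2'=t_0b_1S_0.$$

Hence $a_1'b_1'<a_2'b_2'$, and the first case applies. **QED**

In the next lemma $\lambda(x)$ is the weight that player 2 puts on $\hat y$ when he sees the frequency $x$. The use of fast oscillations to make a differential form nearly exact is borrowed from convex integration (Nash, 1954; Gromov, 1986). A related device appears in Alberti, Csörnyei and Preiss (2005). In the rest of this proof, $c$ and $C$ do not depend on the small parameters $\rho,h,\varepsilon$.

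**Lemma 3.** *There is $c_1>0$ with the following property. For every small $\rho>0$ there exist a constant $K$, a continuous curve $X:[0,1]\to\Delta^1$, and functions $\ell$ (affine), $\lambda$ (continuous, with values in $[0,1]$) and $V$ (of class $C^1$) on $\Delta^1$, such that:*

(i) *$\ell(X(s))=s$ and $|X(s)-x(s)|\le C\rho s^{1+\nu}$. For $s>0$, $|X(t)-X(s)|\le Ks^{-2}|t-s|$.*

(ii) *$\lambda(x)\ge\varphi(\min\{1,\ell(x)^+\})$, with equality if $|x-X(s)|\le s^6/K$ for some $s\in(0,1]$.*

(iii) *For all $x,\theta\in\Delta^1$,*
$$u^1(\theta,y(\lambda(x)))\le\langle\nabla V(x),\theta-x\rangle-c_1\lambda(x)^{1+\nu}.$$

*Moreover $\lambda(x)$ depends only on two of the numbers $u^1(x,y_*)$, $u^1(x,\hat y)$, $u^2(x,y_*)$. If $\nu=0$, then $X$ and $\lambda$ are Lipschitz.*

*Proof: Step 1. Reduction to the plane.* Let $\alpha(x)=u^1(x,y_*)$ and $\mu(x)=u^1(x,\hat y-y_*)$. If $\mu$ is constant, let $\ell(x)=u^2(x,y_*)/u^2(\hat x,y_*)$. Otherwise let $\ell=(\mu-\mu(x_*))/(\mu(\hat x)-\mu(x_*))$. In both cases $\ell(x(s))=s$, and $\mu=\mu(x_*)+\mu_1\ell$ for a constant $\mu_1$.

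The affine function $w=\alpha-\alpha(\hat x)\ell$ vanishes on the line $x(\cdot)$. Writing $\ell,w$ for $\ell(x),w(x)$, we have

$$u^1(x,y(t))=u^1(x(\ell),y(t))+w.\tag{11}$$

We seek $\lambda$ as a function of $(\ell,w)\in\mathbf R^2$, and $V$ in the form $\alpha+\mu_1W(\ell,w)$. Since

$$u^1(\theta,y(\lambda))=u^1(x,y(\lambda))+\alpha(\theta)-\alpha(x)+\mu_1\lambda\,(\ell(\theta)-\ell(x)),$$

there is a constant $C_0$ such that (iii) follows from

$$u^1(x,y(\lambda))+C_0\,|\nabla W-(\lambda,0)|\le-c_1\lambda^{1+\nu}\qquad\text{on }\Delta^1.\tag{12}$$

*Step 2. An unforgiving rule.* Choose $\beta>0$ with $u^1(\cdot,\hat y)\le-3\beta$. For constants $L_1\ge L_2\ge1$ put

$$r=(L_1^2\ell^2+L_2^2w^2)^{1/2},\qquad\lambda_0=1-((1-r)^+)^2,\qquad W_0(\ell,w)=\int_0^\ell\lambda_0(z,w)\,dz.$$

Then $\min\{r,1\}\le\lambda_0\le2r$ and $|\alpha|\le(1+|\alpha(\hat x)|)\,r/L_2$. We can therefore fix $L_2$ so large that $(1-\lambda_0)|\alpha|\le\beta\lambda_0$, whatever $L_1\geq L_2$. This gives

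$$u^1(x,y(\lambda_0))\le-2\beta\lambda_0.\tag{13}$$

Off the origin, $|\partial_w\lambda_0|=2(1-r)^+L_2^2|w|/r$. This is at most $2L_2\min\{1,|w/\ell|^{1/2}\}$, and it vanishes for $|\ell|\ge1/L_1$. By dominated convergence $W_0$ is $C^1$, with $\partial_\ell W_0=\lambda_0$ and

$$|\partial_wW_0|\le\min\{2L_2\lambda_0/L_1,\ 4L_2|\ell w|^{1/2}\}.\tag{14}$$

Fix $L_1$ larger than the Lipschitz constant of $\varphi$ and such that $2C_0L_2/L_1\le\beta$. Then $(\lambda_0,W_0)$ satisfies (12) for every $c_1\le\beta$. Also $\lambda_0=1$ for $\ell\ge1$, and

$$D:=\lambda_0-\varphi(\ell)\ge0\qquad(0\le\ell\le1).$$

If $w$ vanishes on $\Delta^1$ we can conclude at once. Take $X(s)=x(s)$. Take $\lambda=\varphi(\ell)$ for $0\le\ell\le1$ and $\lambda=\lambda_0(\ell,0)$ otherwise, and let $W$ be a primitive of $\lambda$ in $\ell$. Then (12) follows from Lemma 2(i), (11) and (13), and the other assertions are clear.

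Otherwise pick $x'\in\Delta^1$ with $w(x')\ne0$, and let $e=(x'-x(\ell(x')))/w(x')$. In the direction $e$, the function $\ell$ is constant and $w$ increases at unit rate.

*Step 3. The zigzag.* Let $Z(\vartheta)$ be the distance from $\vartheta\in\mathbf R$ to the nearest even integer. For $h>0$, let $\Theta$ be a primitive of $1/(hs^{1+4\nu})$ on $(0,1]$. Define $X(0)=x_*$ and

$$X(s)=x(s)+\rho s^{1+2\nu}Z(\Theta(s))\,e.$$

Each coordinate of $x(s)$ is at least $cs$, so $X(s)\in\Delta^1$ for small $\rho$. Almost everywhere, $|X'(s)|$ is bounded by a multiple of $s^{-2\nu}$. This gives the last inequality of (i) for $t\ge s/2$. For $t<s/2$ it follows from $|X(t)-X(s)|\le Cs$. So (i) holds with some constant $K_0$.

Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. For $0<\ell\le1$ put

$$F(\ell,w,\vartheta)=\chi\!\left(\frac{w-\rho\,\ell^{1+2\nu}Z(\vartheta)}{\rho^2\ell^{1+3\nu}}\right),\qquad\lambda=\lambda_0-D\,F(\ell,w,\Theta(\ell)).$$

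For other values of $\ell$ put $\lambda=\lambda_0$. The function $F$ vanishes when $(\ell,w)$ is outside

$$H=\{0<\ell\le1,\ |w|\le2\rho\,\ell^{1+2\nu}\}.$$

On $H$ we have $\varphi(\ell)\le\lambda\le\lambda_0$ and $\ell\le\lambda_0\le C\ell$. In particular $D\le C\ell$ there. As $D=0$ at $\ell=1$, the function $\lambda$ is continuous. If $\nu=0$, the gradient of $F(\ell,w,\Theta(\ell))$ is bounded by a multiple of $1/\ell$, so $\lambda$ is Lipschitz, as is $X$.

The inequality in (ii) is clear. Suppose $|x-X(s)|\le s^6/K$, with $K\ge K_0$ large. Then $|\ell-s|\le Cs^6/K$, so $\ell\ge s/2$. If $\ell\ge1$, then $\lambda=1$. If $\ell<1$, then

$$|w-w(X(\ell))|\le C(1+K_0)s^4/K\le\rho^2\ell^4/2,$$

so $F=1$ and $\lambda=\varphi(\ell)$. This proves (ii).

*Step 4. The potential.* Let $\bar F(\ell,w)$ be the mean of $F$ over a period in $\vartheta$. Over a period, $Z$ is uniformly distributed on $[0,1]$. The condition $F\ne0$ confines $Z$ to an interval of length $2\rho\ell^\nu$. Hence

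$$0\le\bar F\le2\rho\,\ell^\nu.$$

The function $G(\ell,w,\vartheta)=\int_0^\vartheta(F-\bar F)\,d\vartheta'$ is $C^1$, is periodic in $\vartheta$, and vanishes outside $H$. It satisfies $|G|\le2$ and $|\nabla_{\ell,w}G|\le C_\rho\ell^{-1-3\nu}$, where $C_\rho$ depends on $\rho$ but not on $h$.

Let $\xi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1-\rho]$ and to $0$ near $1$. Put

$$W_1=h\,\ell^{1+4\nu}\,\xi(\ell)\,D\;G(\ell,w,\Theta(\ell))\qquad(0<\ell\le1),$$

and $W_1=0$ elsewhere. Separating the derivative of the phase $\Theta$ from the other terms, we get

$$\nabla W_1=(\xi D(F-\bar F),\,0)+E,\qquad|E|\le C_\rho\,h\,\ell^{1+\nu}.$$

In particular $W_1=O(\ell^2)$ and $\nabla W_1=O(\ell)$, so $W_1$ is $C^1$ on the plane. Take $W=W_0-W_1$.

Outside $H$, (12) holds by Step 2. On $H$,

$$\nabla W-(\lambda,0)=\big((1-\xi)DF+\xi D\bar F,\ \partial_wW_0\big)-E.$$

Where $\xi\ne1$ we have $\ell\ge1-\rho$ and $D\le1-\varphi(\ell)\le C\rho$. Combining this with the bound on $\bar F$ and the second bound in (14) gives

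$$|\nabla W-(\lambda,0)|\le(C\sqrt\rho+C_\rho h)\,\ell^{1+\nu}.\tag{15}$$

It remains to bound $u^1(x,y(t))$ on $H$ for $\varphi(\ell)\le t\le\lambda_0$. At $t=\varphi(\ell)$ it is at most $(2\rho-c_0)\ell^{1+\nu}$, by (11) and Lemma 2(i). At $t=\lambda_0$ it is at most $-2\beta\ell$, by (13). It is affine in $t$. So, for $\rho\le c_0/4$,

$$u^1(x,y(\lambda))\le-\min\{c_0/2,\,2\beta\}\,\ell^{1+\nu}.$$

For $\rho$ small, and then $h$ small, the contribution of (15) to (12) uses at most half of this margin. Since $\lambda\le C\ell$ on $H$, (12) holds with $c_1$ independent of $\rho$. **QED**

We can now finish the proof of part (b). Apply Lemma 3 a second time, with the players exchanged and $\varphi^{-1}$ in place of $\varphi$. This gives a curve $Y$ and functions $\ell',\lambda'$ on $\Delta^2$. Set

$$X^1=X,\quad\ell^1=\ell,\quad\sigma^1=\lambda',\qquad X^2=Y\circ\varphi,\quad\ell^2=\ell',\quad\sigma^2=\varphi^{-1}\circ\lambda.$$

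By Lemma 3(i) and (ii), this is a ladder with foot $(x_*,y_*)$, for $p=6$ and $K$ large. Each of its rules depends on two payoffs only, and is Lipschitz if $\nu=0$.

We have $\Psi^2(x)=Y(t)$, where $0\le\lambda(x)-t\le C\varepsilon\lambda(x)^2$. Hence

$$|\Psi^2(x)-y(\lambda(x))|\le C(\rho+\varepsilon)\lambda(x)^{1+\nu}.$$

Fix $\rho$ small compared with $c_1$. For all small $\varepsilon$, Lemma 3(iii) gives

$$u^1(\theta,\Psi^2(x))\le\langle\nabla V(x),\theta-x\rangle\qquad(x,\theta\in\Delta^1).$$

The right side has a gradient structure, and we conclude by the summation argument of Pagès (2005). Given a sequence $\theta$, let $f_k=u^1(\theta_{k+1},\Psi^2(\bar\theta_k))$. Since $\bar\theta_{k+1}-\bar\theta_k=(\theta_{k+1}-\bar\theta_k)/(k+1)$ and $V$ is $C^1$,

$$\sum_{k=1}^n\frac{f_k}{k+1}\le\sum_{k=1}^n\big(V(\bar\theta_{k+1})-V(\bar\theta_k)+o(1/k)\big)=o(\log n).\tag{16}$$

If $Q^1(\theta)>\eta>0$, then $f_1+\cdots+f_n\ge\eta n$ for large $n$. By Abel summation the left side of (16) would be at least $\eta\log n-O(1)$, a contradiction. So $Q^1(\theta)\le0$, and likewise $Q^2\le0$. This proves Theorem 3, and with it Theorem 1. **QED**

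*Remarks:* • By (16), a deviator gains nothing even under the upper limit of logarithmic averages.

• For ordinary averages the lower limit cannot be replaced by the upper limit, unless $x_*$ is a Nash equilibrium of $\Gamma$. Suppose $\Psi^{-i}(x^i_*)=x_*^{-i}$ and $x_*^i$ is not a best reply to $x_*^{-i}$. By continuity, playing $x_*^i$ until stage $n$ and a best reply until stage $(1+\eta)n$ lifts the average a fixed amount above $v^i$, when $\eta$ is small. This can be repeated at sparse times.

## 3. More than two players

Let $N\ge3$, and write $\Psi^{-i}(x)=(\Psi^j(x^{-j}))_{j\ne i}$. Assertion (a) of Theorem 1 keeps its meaning, with all players following their rules. The opponents of a deviator now also react to one another, so (b) becomes:

(b′) *If $x_n^i=\bar\theta_n$ and all other players follow their rules along $(x_n)$, then*
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}u^i(\theta_{k+1},\Psi^{-i}(x_k))\le v^i.$$

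As in the proof of Theorem 2, (a) and (b′) imply that the induced FTS are subgame perfect with payoff $v=u(x_*)$. Call $\hat x$ a *threat* if $u^i(\cdot,\hat x^{-i})<v^i$ on $\Delta^i$ for every $i$. The hypothesis of the next theorem is the existence of a path like the one Lemma 2 supplies for two players.

**Theorem 4.** *Let $N\ge3$ and $v=u(x_*)$. Suppose there is a real analytic path $X:[0,1]\to\Delta$ from $x_*$ to a threat such that $u^i(X(s))<v^i$ for all $i$ and all $s>0$. Suppose also that for each $j$ some affine function $\ell^j$ satisfies $(\ell^j\circ X^j)'>0$ on $[0,1]$. Then there are Lipschitz rules satisfying (a) and (b′).*

This covers, in any symmetric game, every payoff of a symmetric profile that exceeds the payoff of a symmetric Nash equilibrium. Move along the segment from the profile to the equilibrium, and start the path at the last point with payoff $v$.

*Proof:* Assume $v=0$, and normalize $\ell^j\circ X^j$ to map $[0,1]$ onto itself. By analyticity, $u^i(X(s))\le-cs^p$ for some $p\ge1$. For $\rho>0$ and a player $j$, put

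$$\bar s=\max_{l\ne j}s^l(x^l),\qquad d=\max_{l\ne j}|x^l-X^l(\bar s)|,\qquad\sigma^j=\min\{1,\ \bar s+(d-\rho\bar s^{\,p})^+\}.$$

If $|x^l-X^l(s)|\le s^p/K$ for all $l\ne j$, then $|\bar s-s|$ and $d$ are at most $Cs^p/K$. For $K$ large this gives $\sigma^j=\bar s$. So we have a ladder. Its rules (3) are Lipschitz, and Theorem 3(a) gives (a) for small $\varepsilon$. Below, $c$ and $C$ do not depend on $\rho$ or $\varepsilon$.

To prove (b′), let $U_n$ be the average appearing there. Apply Lemma 1 to the set $J$ of opponents of $i$, and fix $j\in J$.

If $M_n\to0$, the averages of $\tau_k^l$ tend to $0$ for all $l\in J$. Hence $U_n=u^i(x_n^i,x_*^{-i})+o(1)$. Along a subsequence $\tau_n^j\to0$. Along it $\bar s\to0$ and $d\to0$, so $x_n^i\to x_*^i$ and $U_n\to0$.

Otherwise, take a large $n$ satisfying (6) and write $g=g(S)$. Since $X$ is Lipschitz,

$$U_n\le u^i(x_n^i,X^{-i}(S))+Cg.\tag{17}$$

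At most $gn$ indices $k<n$ have $|\tau_k^j-S|>g$. So some $k$ with $(1-2g)n\le k<n$ has $|\tau_k^j-S|\le g$. For this $k$ we have $|x_k^i-x_n^i|\le Cg$, and $|x_k^l-X^l(S)|\le Cg$ for all $l\in J$. As $J$ contains a player other than $j$, at the point $x_k$ we get

$$S-Cg\le\bar s\le\sigma^j\le S+Cg.$$

If $\sigma^j=1$, then $S\ge1-Cg$. Since $X(1)$ is a threat, (17) gives $U_n\le-c+C\varepsilon$.

If $\sigma^j<1$, then $d\le\rho\bar s^{\,p}+Cg$. Hence $|x_n^i-X^i(S)|\le C(\rho+\varepsilon)S^p$, and (17) gives $U_n\le(-c+C(\rho+\varepsilon))S^p$.

For $\rho$ small, and then $\varepsilon$ small, both bounds are negative. **QED**

We now show that the existence of a threat is not enough. Players 1 and 2 have actions $0$ and $1$, and play $1$ with probabilities $a$ and $b$. Player 3 has any finite set of actions, which do not affect payoffs. Let

$$u^1=8a(1-b)-2b,\qquad u^2=8b(1-a)-2a,\qquad u^3=1-a.$$

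The vector $v=(1,1,\frac34)$ is attained exactly when $a=b=\frac14$. It strictly dominates the payoff $(-2,-2,0)$ of the Nash equilibrium $a=b=1$, which is therefore a threat.

**Proposition 1.** (i) *In this game, no rules satisfy (a) and (b′) with $u(x_*)=v$.*

(ii) *If player 3 has a single action, no profile of continuous FTS is a Nash equilibrium with payoff $v$.*

*Proof:* (i) Suppose such rules exist, and set

$$\Phi^1(a,b)=\Psi^1(b,\Psi^3(a,b))-a,\qquad\Phi^2(a,b)=\Psi^2(a,\Psi^3(a,b))-b.$$

At a zero of $\Phi^2$, players 2 and 3 follow their rules along the constant sequence $(a,b,\Psi^3(a,b))$. So (b′) gives $u^1(a,b)\le1$. But $u^1\ge\frac98$ on the rectangle $a\ge\frac38$, $b\le\frac38$. Since $\Phi^2(a,0)\ge0$, it follows that $\Phi^2>0$ on this rectangle. Symmetrically, $\Phi^1>0$ for $a\le\frac38$, $b\ge\frac38$.

Also $\Phi^1(1,b)\le0$ and $\Phi^2(a,1)\le0$. By the Poincaré–Miranda theorem, $\Phi^1$ and $\Phi^2$ have a common zero in $[\frac38,1]^2$. The corresponding constant sequence contradicts (a).

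(ii) Suppose such an equilibrium exists. Independent draws with parameter $a$ earn player 1 the payoff $u^1(a,\Psi^2(a))$, which must be at most $1$. Thus

$$\Psi^2(a)\ge\frac{8a-1}{8a+2},$$

and the same bound holds for $\Psi^1$. So both rules are positive on $(\frac18,1]$ and at least $\frac25$ on $[\frac38,1]$.

We have $4u^1+u^2\le30a$ and $u^1+4u^2\le30b$. In equilibrium, both frequencies of action $1$ therefore have lower limit at least $\frac16$. Hence at some fixed stage both exceed $\frac18$ with positive probability. From there, any finite run of the profile $(1,1)$ has positive probability. So, with positive probability, both frequencies exceed $\frac12$ at a stage $n_1$, which we may take as large as we like.

As long as both frequencies are at least $\frac38$, each player chooses $1$ with probability at least $\frac25>\frac38$. Compare these choices with independent Bernoulli variables of parameter $\frac25$. For large $n_1$, the strong law of large numbers shows that with positive probability both frequencies stay above $\frac38$ forever. On that event $\underline P^3\le\frac58<v^3$, a contradiction. **QED**

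The example also explains why $x_*$ cannot be prescribed in Theorem 1. Players 1 and 2 receive $(1,1)$ both at $a=b=\frac14$ and at $a=b=\frac12$, and only the second profile can be sustained. They do not mind which is used, but a third player does. An exact description of the equilibrium payoffs for $N\ge3$ remains open.
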